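# A Sharp Limit to Reweighting Data with Warm-Started Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel data reweighting learns one weight per training sample so that the trained model does well on a test set. Practical solvers are warm-started: they move the weights and the parameters together. Ivanova and Ablin analyzed these dynamics when the ratio of the two step sizes tends to zero or to infinity. We study finite ratios and infinite horizons, in the favorable case where the test loss is a mixture of the training losses. Suppose that curvatures lie in $[\mu,L]$ and that training gradients are within $\zeta$ of the test gradient, and let $q=(L-\mu)/(L+\mu)$. We show that the critical ratio for global convergence is $\mu^2/(q\zeta)^2$, up to absolute constants. Beyond it, the dynamics can cycle forever, even when the test set is the training set. The long-run mean of the squared test gradient never exceeds $q^2\zeta^2$, and we construct exact cycles showing that this bound is optimal, including its constant. On ill-conditioned problems, warm starting can therefore do almost as badly as an adversary who picks the weights.

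## 1 Introduction

A training set often contains samples that help on the task of interest and samples that do not. Data reweighting tries to tell them apart by learning a weight for each one, which leads to a bilevel problem [6, 13]. Since refitting the model after every change of the weights is too expensive, one usually updates both at once.

Ivanova and Ablin [8] studied this *warm-started* method in two limits. With infinitely slow weights, it follows the exact bilevel dynamics. With infinitely fast weights, and under additional assumptions, it trains the model on a few samples. Both statements hold on a finite horizon. Their experiments suggest that only a narrow range of step-size ratios is both fast and accurate.

This leaves two questions. How fast can the weights safely move? And how bad can the model become when they move faster? We answer both with matching upper and lower bounds, in the setting that motivates reweighting in [8].

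**Contributions and paper organization.** Section 2 describes the setting and gives **a logistic regression with nine samples and no distribution shift on which warm starting never converges**. Section 3 contains the main results. We find **the critical ratio for global convergence, up to absolute constants**. We then find **the worst-case long-run error at large ratios, with its exact constant**. Neither depends on the number of samples, the dimension, or third derivatives. Finally, we show that a safe ratio forces slow convergence. All proofs are in Appendix A.

**Notation:** $\Delta_n$ is the probability simplex, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $K$ and the symbol $O(\cdot)$ stand for absolute constants, which may change between statements.

## 2 Data reweighting when perfect weights exist

Let $\ell_1,\dots,\ell_n:\mathbb R^p\to\mathbb R$ be the training losses and $F$ the test loss. For $w\in\Delta_n$, let $G(\theta,w)=\sum_iw_i\ell_i(\theta)$ and $\theta^*(w)=\arg\min_\theta G(\theta,w)$. The bilevel problem is to minimize $h(w)=F(\theta^*(w))$ over $\Delta_n$.

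### 2.1 Importance sampling as the best case

Reweighting has its best chance when the test distribution is a reweighted training distribution, as in [8, Proposition 1] and [5, Theorem 1].

**Assumption 1** (Mixture target). There is $\bar w\in\Delta_n$ such that $F=G(\cdot,\bar w)$.

**Assumption 2** (Curvature and dissimilarity). The losses are $C^3$. There are $0<\mu<L$ and $\zeta>0$ such that, for all $i$ and $\theta$,
$$\mu I\preceq\nabla^2\ell_i(\theta)\preceq LI,\qquad\|\nabla\ell_i(\theta)-\nabla F(\theta)\|\le\zeta .$$

The constant $\zeta$ is a usual measure of data heterogeneity [15]. It is finite for regularized logistic regression. Our upper bounds only use it along the trajectory, which stays in a ball that does not depend on the step-size ratio, so they also cover ridge regression.

We call a problem *admissible* if it satisfies both assumptions. We let $\bar\theta$ be the minimizer of $F$ and set
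$$\kappa=\frac L\mu,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad r_c=\frac{\mu^2}{q^2\zeta^2}.$$

### 2.2 The warm-started flow

Write
$$g_i=\nabla\ell_i(\theta),\quad g=\sum_iw_ig_i,\quad f=\nabla F(\theta),\quad H=\sum_iw_i\nabla^2\ell_i(\theta),\quad v=H^{-1}f .$$
The warm-started method runs gradient descent on $\theta$, and mirror descent on $w$ with the approximate hypergradient $(-\langle g_i,v\rangle)_i$. Its continuous-time limit [8] is
$$\dot\theta=-g,\qquad\dot w_i=r\,w_i\langle g_i-g,v\rangle. \tag{1}$$
Here $r>0$ is the ratio of the outer step size to the inner one. In the notation of [8], we have set $\alpha=1$ and $\beta=r$. **The weights always start uniform.**

The exact bilevel flow has no difficulty with admissible problems.

**Proposition 1.** On an admissible problem, mirror flow on $h$ from uniform weights satisfies $h(w(t))\to\min F$.

### 2.3 A toy example

Consider logistic regression with one feature and a ridge penalty $\mu\theta^2/2$. The training set has eight samples with feature $1$ and label $+1$, and one sample with feature $3$ and label $-1$. The test set is the training set, with the same loss. The initial weights are thus optimal, and leaving them alone would give exponential convergence to $\bar\theta$.

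**Proposition 2.** For every small enough $\mu>0$, there is $a_1>0$ with the following property. For every $\theta(0)\ne\bar\theta$ and all large enough $r$, the solution of (1) converges to a periodic orbit on which $\max|\theta-\bar\theta|\ge a_1$.

An arbitrarily small initial error therefore grows to a fixed size. The intuition is as follows. With fast weights, one group of samples is active at a time. While it pulls $\theta$ toward $\bar\theta$, it builds a lead in log-weight, and it stays active until that lead is spent. The log-weights move at a speed proportional to $1/H$. If the active loss is more curved beyond $\bar\theta$, the lead is spent slowly, and each overshoot can exceed the previous one.

## 3 The Warm-Started Dynamics at Finite Step-Size Ratios

We measure the worst long-run error by
$$\mathcal E(r)=\sup\ \limsup_{T\to\infty}\frac1T\int_0^T\|\nabla F(\theta(t))\|^2\,dt .$$
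The supremum is over all $n$ and $p$, all admissible problems with constants $(\mu,L,\zeta)$, and all $\theta(0)$.

As a baseline, let an adversary choose the path $w(t)$. Since $\|f-g\|\le\zeta$, we still have $\frac d{dt}F\le\frac12(\zeta^2-\|f\|^2)$. So *any* rule for the weights has long-run error at most $\zeta^2$.

### 3.1 What can be guaranteed

**Theorem 1.** Consider an admissible problem, and let $R=\max(\|\theta(0)-\bar\theta\|,\zeta/\mu)$.

(a) For all $r>0$ and $T>0$,
$$\frac1T\int_0^T\|\nabla F(\theta(t))\|^2dt\le q^2\zeta^2+\frac1T\Big(LR^2+\frac{4\mu\log n}r\Big).$$

(b) If $r\le r_c/8$, then $\theta(t)\to\bar\theta$ and
$$\int_0^\infty\|\nabla F(\theta(t))\|^2dt\le KL\Big(\frac{\log n}r+\kappa^2R^2\Big).$$

Part (a) beats the adversarial baseline only by the factor $q^2$, which already exceeds $0.96$ at $\kappa=100$. The rest of this section shows that this factor, the scale $r_c$ and the term $L\log n/r$ are all unavoidable.

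### 3.2 Cycles beyond the critical ratio

**Theorem 2.** For all $(\mu,L,\zeta)$, there is an admissible problem with $n=2$, $p=1$ and $F=(\ell_1+\ell_2)/2$ such that the following holds. For every $r\ge Kr_c$ and every initialization with $|F'(\theta(0))|\ge q\zeta/4$, the solution of (1) converges to a periodic orbit. Over one period,
$$\operatorname{mean}|F'(\theta)|^2\ge\frac{q^2\zeta^2}K,\qquad\operatorname{mean}\,\min(w_1,w_2)\le K\frac{r_c}r .$$

The failure occurs for every $\kappa>1$, on an open set of initializations, and without distribution shift. For large $r$, nearly all the weight sits on one sample nearly all the time. Thus the sparsity and suboptimality reported in [8] can both be permanent.

The example also limits possible extensions of [8, Theorem 2]. That theorem replaces $w$ by the limit $\Omega(\theta,w_0)$ of the weight flow at frozen $\theta$. Here this limit exists for every $\theta$, and the resulting equation reaches $\bar\theta$ in finite time and stays there. The true solutions do not approach this trajectory as $r\to\infty$, even on a finite horizon (Appendix A.4). Convergence of the frozen flow is therefore insufficient, and the extra hypotheses in the appendix of [8] cannot simply be dropped.

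### 3.3 The exact size of the error

Our main construction attains the bound of Theorem 1(a).

**Theorem 3.** For every $\varepsilon\in(0,1)$, there is $K_\varepsilon$, depending only on $\varepsilon$, with the following property. For all $(\mu,L,\zeta)$ and all $r\ge K_\varepsilon r_c$, there are an admissible problem with $p=2$ and a point $\theta(0)$ such that the solution of (1) is periodic and
$$\|\nabla F(\theta(t))\|\ge(1-\varepsilon)\,q\zeta\qquad\text{for all }t\ge0 .$$
In this problem, $F$ is an isotropic quadratic and is itself one of the training losses.

In the construction, a wave of weight travels around a ring of samples and drags $\theta$ along a circle. The weighted Hessian turns $v$ until it is orthogonal to $f-g$. The clean samples, whose loss is exactly $F$, then never gain weight.

The bound holds at all times, so early stopping does not help. Moreover, every fixed weighting satisfies $\|\nabla F(\theta^*(w))\|\le\zeta$. Since $F$ is an isotropic quadratic, this gives
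$$F(\theta(t))-\min F\ \ge\ (1-\varepsilon)^2q^2\Big(\max_{w\in\Delta_n}h(w)-\min F\Big)\qquad\text{for all }t .$$
For large $\kappa$, the model is forever almost as bad as one trained with the *worst* weights, while the exact flow reaches the optimal loss on the same problem.

Theorems 1–3 combine as follows.

| Ratio | Worst long-run error |
|---|---|
| $r\le r_c/8$ | $\mathcal E(r)=0$ |
| $r\ge Kr_c$ | $q^2\zeta^2/K\le\mathcal E(r)\le q^2\zeta^2$ |
| $r/r_c\to\infty$ | $\mathcal E(r)/(q^2\zeta^2)\to1$, uniformly in $(\mu,L,\zeta)$ |

### 3.4 The price of a safe ratio

**Proposition 3.** For all $(\mu,L,\zeta)$, $n\ge3$ and $0<\varepsilon\le\zeta/2$, there are an admissible problem and a point $\theta(0)$ such that, for every $r$, we have $\|\nabla F(\theta(t))\|\ge\varepsilon$ up to time $L\log(n-1)/(4r\varepsilon^2)$.

By Theorem 2, a ratio that guarantees convergence must be $O(r_c)$. In the worst case, reaching accuracy $\varepsilon$ then takes time at least of order $Lq^2\zeta^2\log n/(\mu\varepsilon)^2$. This matches the $n$-dependent term of Theorem 1(b) at $r=r_c/8$.

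## Discussion & Conclusion

We have located the ratio at which warm-started reweighting stops being reliable, and the largest error it can sustain afterwards. The conflict between speed and accuracy observed in [8] is present even when perfect weights exist.

General analyses of warm-started bilevel methods [1, 9, 16] give sufficient step-size conditions for approaching a stationary point. The recent analysis in [16] takes an outer step of order $\kappa^{-5}$ and needs Lipschitz Hessians. Those results concern discrete Euclidean methods on a broader class of problems, so the rates are not directly comparable. For (1), our condition is necessary up to a constant, and it yields global optimality.

The closest negative result after [8] is due to Das et al. [4]. They show that one-step unrolling can end with the wrong weights when it starts far away relative to its iteration budget. Our failures persist with an unlimited budget and an exact inverse Hessian. Meng et al. [11] obtain cycles in logistic regression from large step sizes, whereas ours occur in continuous time.

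Relative entropy is the standard potential for mirror descent [2]. Rotation-symmetric cycles were used for lower bounds on the heavy-ball method in [7]. The constant $q$ enters our proof as it does in the classical contraction rate of gradient descent [12].

Our results have three limitations. As in [8], they concern the flow rather than its discrete or stochastic versions. The critical ratio is determined only up to a constant factor. Finally, the extremal problem of Theorem 3 depends on $r$, and we do not claim that its cycle is stable. Robustness to the initialization comes from Theorem 2 and Proposition 2.

## A Proofs

We will use a scaling invariance. Replace each loss $\ell$ by $\lambda s^2\ell(\cdot/s)$, and $r$ by $r/s^2$. A solution of (1) then becomes $(s\theta(\lambda t),w(\lambda t))$, and the constants become $(\lambda\mu,\lambda L,\lambda s\zeta)$. The quantities $q$, $r/r_c$ and $\|\nabla F\|/\zeta$ are unchanged. In the constructions, we may therefore take $\mu=1-q$ and $L=1+q$, and fix $\zeta$ as we like.

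### A.1 Proof of Proposition 1

Let $D=\sum_i\bar w_i\log(\bar w_i/w_i)\ge0$, so that $D(0)\le\log n$. Since $f=\sum_i\bar w_ig_i$, the weight equation in (1) gives
$$\dot D=-r\langle f-g,v\rangle. \tag{2}$$
The exact flow is the same weight equation with $\theta=\theta^*(w)$, where $g=0$. Hence $\dot D\le-r\|f\|^2/L$ and $\int_0^\infty\|f\|^2<\infty$. The claim follows because $h(w(t))$ is nonincreasing and $F$ is strongly convex. ∎

### A.2 Proof of Theorem 1

Let $x=\theta-\bar\theta$ and $e=f-g$, so that $\|e\|\le\zeta$. We have $\frac d{dt}\frac12\|x\|^2\le-\mu\|x\|^2+\zeta\|x\|$. The solution is therefore global, with
$$\|x\|\le R,\qquad\|g\|\le2LR,\qquad F-\min F\le LR^2/2 .$$

**Part (a).** Let $c=2\mu L/(\mu+L)\le2\mu$, so that $\|I-cH^{-1}\|\le q$. By (2),
$$\frac d{dt}\Big(F+\frac crD\Big)=-\|f\|^2+\langle e,(I-cH^{-1})f\rangle\le-\frac12\|f\|^2+\frac{q^2}2\|e\|^2 .$$
Integrating gives
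$$\int_0^T\|f\|^2\le q^2\int_0^T\|e\|^2+LR^2+\frac{4\mu\log n}r, \tag{3}$$
which proves (a).

**Part (b).** Let $\sigma=r\zeta^2/\mu^2$, so that $\sigma q^2\le1/8$. Let $C=\sum_iw_i(g_i-g)(g_i-g)^\top$. Then
$$\dot g=-Hg+rCv,\qquad\|C\|\le\operatorname{tr}C\le\sum_iw_i\|g_i-f\|^2\le\zeta^2 .$$

*Case $q\ge1/2$.* Here $\sigma\le1/2$. Using $\langle f,v\rangle\ge\mu\|v\|^2$ and $\langle f,v\rangle\ge\|f\|^2/L$, we get
$$\frac d{dt}\Big(\frac Dr+\frac{\|g\|^2}{\mu^2}\Big)\le-\langle f,v\rangle+(1+2\sigma)\|g\|\|v\|-\frac2\mu\|g\|^2\le-\langle f,v\rangle+\frac\mu2\|v\|^2\le-\frac{\|f\|^2}{2L}.$$
Integrating gives the bound.

*Case $q<1/2$.* Put
$$X=\int_0^T\|f\|^2,\qquad Y=\int_0^T\|g\|^2,\qquad B=L\Big(R^2+\frac{\log n}r\Big).$$
Since $\langle f,g\rangle=-\frac d{dt}F$, we have $\int_0^T\|e\|^2\le X+Y+LR^2$. Thus (3) yields
$$X\le\tfrac43q^2Y+O(B). \tag{4}$$
Next, let $Z=\langle x,g\rangle-\frac{L+\mu}4\|x\|^2$, which is $O(LR^2)$. We have $\|x\|,\|v\|\le\|f\|/\mu$ and $(L-\mu)/(2\mu)=q/(1-q)\le2q$. Therefore
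$$\dot Z=-\|g\|^2-\Big\langle x,\Big(H-\frac{L+\mu}2I\Big)g\Big\rangle+r\langle x,Cv\rangle\le-\|g\|^2+2q\|f\|\|g\|+\sigma\|f\|^2 .$$
The right side is at most $-\frac34\|g\|^2+(4q^2+\sigma)\|f\|^2$. Integrating,
$$q^2Y\le\tfrac43(4q^4+\sigma q^2)X+O(B)\le\tfrac12X+O(B).$$
With (4), this gives $X\le\frac23X+O(B)$. Hence $X=O(B)$, uniformly in $T$.

In both cases, $t\mapsto f$ is Lipschitz and square integrable. So $f\to0$ and $\theta\to\bar\theta$. ∎

### A.3 Proof of Proposition 2

We first describe a planar system that also serves for Theorem 2.

Let $p=1$, and let the samples be copies of two losses with $d:=(\ell_2'-\ell_1')/2>0$. Let $z_0\in(0,1)$ be the fraction of copies of $\ell_1$, and let $F=z_0\ell_1+(1-z_0)\ell_2$. Translate so that $\bar\theta=0$. Let $z$ be the total weight on $\ell_1$, and set $u=\frac12(\operatorname{logit}z-\operatorname{logit}z_0)$. Then (1) becomes
$$\dot\theta=-f+2(z-z_0)d,\qquad\dot u=-r\,d\,f/H,\qquad u(0)=0. \tag{5}$$
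The origin is the only equilibrium. Call a *barrier* a Jordan curve around the origin that is made of orbit arcs and of segments that the flow crosses outward.

**Lemma 1.** An orbit of (5) that starts outside a barrier never enters its interior. It converges to a periodic orbit that surrounds this interior.

*Proof.* The first claim follows from uniqueness of solutions and the direction of crossing.

We check that the orbit is bounded. The coordinate $\theta$ is bounded by A.2. The coordinate $u$ increases only when $\theta<0$, and it does so at bounded speed. When $u\ge1$ and $\theta\le0$, the velocity $\dot\theta$ is bounded below by a positive constant. So on any time interval where $u\ge1$, we have $\theta<0$ only on an initial stretch of bounded length. Hence $u$ is bounded above, and likewise below.

The limit set is thus compact and contains no equilibrium. By the Poincaré–Bendixson theorem [3], it is a periodic orbit. A periodic orbit surrounds an equilibrium, here the origin, and therefore the whole interior of the barrier. ∎

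**The logistic losses.** Before translation, and for $\mu=0$, we have
$$\ell_1=\log(1+e^{-\theta}),\qquad\ell_2=\log(1+e^{3\theta}),\qquad z_0=8/9 .$$
Put $s_1=1/(1+e^\theta)$ and $s_2=1/(1+e^{-3\theta})$. At $\theta=\log2$, they equal $1/3$ and $8/9$, so $F'=-\frac89s_1+\frac13s_2=0$. Thus $\bar\theta=\log2$.

Let $\varrho_j=|\ell_j'|\,\ell_j''$, so that $\varrho_1=s_1^2(1-s_1)$ and $\varrho_2=27s_2^2(1-s_2)$. At $\bar\theta$,
$$(\log\varrho_1)'=3s_1-2=-1,\qquad(\log\varrho_2)'=6-9s_2=-2 .$$
By continuity, for every small $\mu>0$ there is a neighborhood of $\bar\theta$ on which $\ell_1'<0<\ell_2'$ and $\varrho=\varrho_1/\varrho_2$ is strictly increasing. Also $d>0$ everywhere. Fix such a $\mu$ and translate $\bar\theta$ to $0$.

**The return map.** Put $y=u/r$ and
$$I_j(\theta)=\int_0^\theta\frac{d(\tau)f(\tau)}{\varrho_j(\tau)}\,d\tau .$$
Near $0$, each $I_j$ is strictly decreasing to the left of $0$ and strictly increasing to the right.

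Fix $\delta>0$ and let $r\to\infty$. On $\{y\ge\delta\}$, the vector field in the coordinates $(\theta,y)$ converges uniformly to $(|\ell_1'|,-d\,f/\ell_1'')$, which conserves $y+I_1$. On $\{y\le-\delta\}$, it converges to $(-|\ell_2'|,-d\,f/\ell_2'')$, which conserves $y-I_2$.

The fields are bounded uniformly in $r$. Away from $\theta=0$, the speed $|\dot y|$ is bounded below uniformly in $r$. There, the layer $|y|\le\delta$ is crossed with a displacement at most proportional to $\delta$.

Now let $r\to\infty$ and then $\delta\to0$. For small $a>0$ and large $r$, the orbit from $(-a,0)$ meets the axis at some $(b,0)$ and then at some $(-a',0)$. Locally uniformly in $a$, the positive numbers $b$ and $a'$ converge to the solutions of
$$I_1(b)=I_1(-a),\qquad I_2(-a')=I_2(b).$$
Since $I_2'=\varrho I_1'$ and $\varrho$ is strictly increasing, these limits satisfy
$$I_2(-a')=I_2(b)>\varrho(0)I_1(b)=\varrho(0)I_1(-a)>I_2(-a).$$
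Hence $a'>a$ in the limit, for all $a$ in some interval $(0,a_1]$.

**Conclusion.** Given $\theta(0)\ne0$, choose $a_0<a_1$ so small that its limiting values of $a'$ and $b$ are below $|\theta(0)|$. For all large $r$, we have $a'>a$ for every $a\in[a_0,a_1]$. The turn starting at $(-a_0,0)$, closed along the axis, is a barrier with $(\theta(0),0)$ outside it.

By Lemma 1, the solution converges to a periodic orbit. This orbit meets the negative axis, a transversal, at a single point $-a$, with $a\ge a_0$. Its return satisfies $a'=a$, so $a>a_1$. ∎

### A.4 Proof of Theorem 2

By lowering $L$, we may assume $q\le1/4$. This changes $q$ and $r_c$ by bounded factors. Normalize $\mu=1-q$, $L=1+q$ and $\zeta=1$. Put $a=q/10$, and take $K$ large enough that $ra^2\ge32$.

Let $s$ be a smooth odd function with $0\le s\le1$ on $\mathbb R_+$, with $s=1$ on $[a/10,2a]$, and with $s=0$ on $[1,\infty)$. Define
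$$d(\theta)=1-q\int_0^\theta s\in[\tfrac34,1],\qquad\ell_1=\frac{\theta^2}2-\int_0^\theta d,\qquad\ell_2=\frac{\theta^2}2+\int_0^\theta d .$$
This problem is admissible, and $F=\theta^2/2$. With $m=w_1-w_2=\tanh u$, system (5) reads
$$\dot\theta=-\theta+md,\qquad\dot u=-r\,d\,\theta/H,\qquad H=1+qms\in[\tfrac34,\tfrac54].$$
It is invariant under $(\theta,u)\mapsto(-\theta,-u)$.

Let $V_c=\frac12\theta^2+\frac cr\log\cosh u$, so that $\dot V_c=-\theta^2+m\,d\,\theta\,(1-c/H)$. For $V=V_1$, this gives
$$\dot V=m^2|\theta|\Big(\frac{q|s|d}H-|\theta|\Big)-(1-m^2)\theta^2. \tag{6}$$
If $V\ge a^2/4$ and $|\theta|\le a/2$, then $\log\cosh u\ge ra^2/8$. In that case,
$$1-m^2\le e^{-ra^2/4}\le0.1,\qquad\tfrac12\le\operatorname{sign}(u)\,\dot\theta\le1.1. \tag{7}$$

**A half-turn increases $V$.** Follow the orbit from $(-a,0)$ as long as $u>0$ and $V>a^2/4$.

While $\theta\le0$, the coordinate $\theta$ increases and $V_{3/4}$ is nonincreasing. Afterwards, $\theta$ stays positive and $V_{5/4}$ is nonincreasing. Hence $\theta^2\le\frac53a^2$, and in particular $|\theta|\le2a$.

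Along this arc, $m$ rises and then falls, so $\int|\dot m|\le2$. Moreover,
$$|\dot m|\ge\tfrac35r(1-m^2)|\theta|. \tag{8}$$
The last term of (6) therefore lowers $V$ by at most $20a/(3r)\le0.21a^3$.

For $a/10\le|\theta|\le2a$, the first term of (6) is at least $4am^2|\theta|$. By (7), the strip $|\theta|\le a/10$ is crossed only once, in time at most $0.4a$. There the first term lowers $V$ by at most $0.004a^3$.

So $V\ge a^2/2-0.22a^3>a^2/4$ throughout, and the arc can only end at $u=0$. It does so in finite time. Otherwise $u$ would converge monotonically, and the orbit would tend to the origin, contradicting $V>a^2/4$.

While the arc crosses $[-a/2,-a/10]$, the first term of (6) raises $V$ by at least
$$\frac{4a\cdot0.9}{1.1}\int_{a/10}^{a/2}\tau\,d\tau>0.39a^3 .$$
The gain exceeds the losses. The arc thus ends at $(b,0)$ with $a<b\le2a$.

**The limit orbit.** This arc, its image under the symmetry, and the segments $\pm[a,b]\times\{0\}$ form a barrier on which $V>a^2/4$. Its interior contains the connected set $\{V\le a^2/4\}$. Every starting point with $|\theta(0)|\ge q/4>2a$ lies outside it. By Lemma 1, the solution converges to a periodic orbit, and (7) applies whenever $|\theta|\le a/2$.

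In one period, this orbit crosses the strip $|\theta|\le a/2$ twice, which takes total time at most $4a$. It reaches both $\theta\ge a$ and $\theta\le-a$. A periodic orbit has $|\theta|\le1$, and hence $|\dot\theta|\le2$. So it spends time at least $a$ per period outside the strip, which is at least a fifth of the period. Therefore the mean of $\theta^2$ is at least $a^2/20$.

Over one period, $\int|\dot m|\le4$. By (8), the integral of $1-m^2$ outside the strip is at most $40/(3ra)$. The period is at least $a$. With (7), the mean of $1-m^2$ is $O(1/(ra^2))=O(r_c/r)$. Finally, $\min(w_1,w_2)\le1-m^2$. ∎

**Comparison with the frozen limit.** At frozen $\theta$, we have $m\to-\operatorname{sign}\theta$. The reduced equation of [8] is thus $\dot\theta=-\theta-\operatorname{sign}(\theta)\,d(\theta)$. Its solution reaches $0$ in finite time and stays there. By (7), the true solution never remains in $|\theta|\le a/2$ for longer than $2a$, however large $r$ is.

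### A.5 Proof of Theorem 3

Let $\delta=\varepsilon/10$. By lowering $L$, we may assume $q\le1-\delta$. This multiplies $q$ by at least $1-\delta$ and $r_c$ by at most $2$. Normalize $\mu=1-q$, $L=1+q$ and $\zeta=1+2\delta$. Define $k$, $\gamma\in(0,\pi/2)$, $\omega$ and $\Lambda$ by
$$k=\cos\gamma=\frac q{1+6\delta},\qquad\omega=\tan\gamma,\qquad\Lambda=r\cot^2\gamma\ge\frac{\delta^2}4\cdot\frac r{r_c}.$$
Identify $\mathbb R^2$ with $\mathbb C$ and take $F=\frac12|\theta|^2$. We build a problem for which $\theta(t)=ke^{\mathrm i\omega t}$. This suffices, because $k\ge(1-8\delta)q\zeta$ and $(1-8\delta)(1-\delta)\ge1-\varepsilon$.

**Step 1: a loss with prescribed derivatives on the circle.** Write $\theta=ke^{y+\mathrm ix}$, and express vectors and matrices in the frame $(e^{\mathrm ix},\mathrm ie^{\mathrm ix})$. Set
$$\xi=(\cos\gamma,\sin\gamma),\qquad\nu=(\sin\gamma,-\cos\gamma),\qquad S=\begin{pmatrix}-\cos\gamma&-\sin\gamma\\-\sin\gamma&\cos\gamma\end{pmatrix}.$$
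Then $\xi\perp\nu$ and $S\nu=(0,-1)$. Let
$$c_1=\cos^2\tfrac\gamma2,\qquad c_2=-\sin^2\tfrac\gamma2,\qquad t_1=-\tan\tfrac\gamma2,\qquad t_2=\cot\tfrac\gamma2 .$$
The vectors $\tau_j=(t_j,1)$ are orthogonal, and
$$|c_j|\,\|\tau_j\|^2=1,\qquad\sum_jc_j\tau_j=-\nu,\qquad\sum_jc_j\tau_j\tau_j^\top=S .$$

Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and is supported in $[-\delta,\delta]$. For a number $A>0$ and a smooth, even, $2\pi$-periodic function $b$, define the smooth function
$$E(\theta)=A\langle e^{\mathrm i\gamma},\theta\rangle+k^3\chi(y)\sum_{j=1}^2c_j\,b(x+t_jy).$$
In our frame, the gradient of $x+t_jy$ is $\tau_j/|\theta|$, and its Hessian is a constant matrix divided by $|\theta|^2$.

The terms of $\nabla^2E$ that contain $b''$ add up to $ke^{-2y}\chi(y)\sum_jc_jb''(x+t_jy)\tau_j\tau_j^\top$. By orthogonality, this matrix has norm at most $ke^{2\delta}\|b''\|_\infty$. The other terms involve only $b$ and $b'$. Also, the $t_j$ are bounded in terms of $\delta$, since $k\le1-\delta$. So there is $C_\delta$, depending only on $\delta$, such that on all of $\mathbb R^2$,
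$$\|\nabla E\|\le A+C_\delta\|b\|_{C^1},\qquad\|\nabla^2E\|\le k\big(e^{2\delta}\|b''\|_\infty+C_\delta\|b\|_{C^1}\big). \tag{9}$$

Put $U(x)=A\cos x+k^2b(x)$. On the circle $y=0$, for some constant matrix $S'$,
$$\nabla E=A\cos x\;\xi-U'(x)\,\nu,\qquad\nabla^2E=k\,b''(x)S+k\,b'(x)S'. \tag{10}$$

**Step 2: the profile of the weights.** For $(A,B)\in[1,1+\delta]^2$, an integer $N$ and a large integer $M$, set
$$U_0(x)=A\cos x-\frac{Bk^2}{N^2}\cos Nx,\qquad W=\Big(1+\frac{\Lambda U_0}M\Big)^M>0 .$$
Choose $b$ so that $U=\Lambda^{-1}\log W$, that is, $b=(\Lambda^{-1}\log W-A\cos x)/k^2$. As $M\to\infty$, we have $W\to e^{\Lambda U_0}$ and $b\to-BN^{-2}\cos Nx$ in $C^2$, uniformly in $(A,B)$.

Fix an integer $Q\ge4/\delta$. For a periodic function $\varphi$, write
$$[\varphi]=\Big(1-\frac1Q\Big)\frac{\int_0^{2\pi}\varphi W}{\int_0^{2\pi}W}.$$
We choose the parameters, in the order below, so that
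$$A[\cos]=1,\qquad[b'']=1. \tag{11}$$

First, fix $N\ge5C_\delta/\delta$, depending only on $\delta$.

Second, note that $0\le1-\cos Nx\le N^2(1-\cos x)$ and $Bk^2\le1-\delta$. Hence
$$\delta(1-\cos x)\le U_0(0)-U_0(x)\le2(1-\cos x).$$
So the probability density on the circle proportional to $e^{\Lambda U_0}$ concentrates at $0$ as $\Lambda\to\infty$, uniformly in $k$, $A$ and $B$. Choose $K_\varepsilon$ so that, for $r\ge K_\varepsilon r_c$, the means of $\cos x$ and $\cos Nx$ under this density exceed $1-\delta/4$.

Third, take $M\ge2$ large. We have $1-1/Q<1$ and $(1+\delta)(1-\delta/4)^2>1$. Therefore:

- $A[\cos]-1$ is negative when $A=1$ and positive when $A=1+\delta$;
- $[b'']-1$ is negative when $B=1$ and positive when $B=1+\delta$.

By the Poincaré–Miranda theorem [10], two continuous functions on a square with these signs on opposite sides have a common zero. This gives (11).

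For large $M$, we also have $\|b\|_{C^1}\le5/N$ and $\|b''\|_\infty\le1+2\delta$. Since $\delta\le1/10$, (9) yields
$$\|\nabla E\|\le1+2\delta=\zeta,\qquad\|\nabla^2E\|\le k(1+6\delta)=q. \tag{12}$$

**Step 3: a finite training set.** We use the theorem of Seymour and Zaslavsky [14]. Given a probability measure of full support on a path-connected space, and finitely many continuous integrable functions, there is a finite set of points on which the plain average of each function equals its integral.

Apply it to the measure proportional to $W(\psi)\,d\psi$ on $[0,2\pi]$. Take the functions $P/W$, where $P$ ranges over a basis of the trigonometric polynomials of degree at most $MN+1$. We obtain $\psi_1,\dots,\psi_J$ such that, for all such polynomials,
$$\frac1J\sum_{j=1}^J\frac{P(\psi_j)}{W(\psi_j)}=\frac{\int_0^{2\pi}P}{\int_0^{2\pi}W}. \tag{13}$$

The training set has $n=QJ$ samples. It consists of $J$ copies of $F$, and $Q-1$ copies of each loss
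$$\ell_j(\theta)=F(\theta)-E(e^{-\mathrm i\psi_j}\theta),\qquad j=1,\dots,J .$$
It contains $F$ and satisfies (12), so the problem is admissible.

**Step 4: the exact solution.** Let $\theta(t)=ke^{\mathrm i\omega t}$ and $x_j=\omega t-\psi_j$. Give each copy of $F$ the weight $1/n$, and give each copy of $\ell_j$ the weight
$$w_j(t)=\frac{W(x_j)}{n\,W(\psi_j)} .$$
Since $W$ is even, all weights equal $1/n$ at $t=0$.

For $\varphi\in\{1,\cos,U',b',b''\}$, the product $W\varphi$ is a trigonometric polynomial of degree at most $MN+1$. Indeed, the only denominators in $\varphi$ are the first two powers of $1+\Lambda U_0/M$. Applying (13) to $P(\psi)=(W\varphi)(\omega t-\psi)$ gives
$$(Q-1)\sum_jw_j(t)\,\varphi(x_j)=[\varphi]\qquad\text{for all }t .$$
With $\varphi=1$, this shows that all the weights together sum to one. By parity, $[U']=[b']=0$.

Now work in the frame $(e^{\mathrm i\omega t},\mathrm ie^{\mathrm i\omega t})$. Equations (10) and (11) give
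$$f=(k,0),\qquad g_j=f-A\cos x_j\;\xi+U'(x_j)\,\nu,\qquad g=f-\xi=(0,-\sin\gamma),\qquad H=I-kS .$$
Since $H\nu=(\sin\gamma,0)$, we have $v=\cot\gamma\;\nu$. We can now check each equation of (1).

- For the parameters, $\dot\theta=(0,k\omega)=(0,\sin\gamma)=-g$.
- For a copy of $F$, we have $\langle f-g,v\rangle=\cot\gamma\,\langle\xi,\nu\rangle=0$, in agreement with its constant weight.
- For a copy of $\ell_j$, we have $r\langle g_j-g,v\rangle=r\cot\gamma\;U'(x_j)=\Lambda\omega\,U'(x_j)=\frac d{dt}\log w_j$.

This periodic trajectory is therefore the solution of (1) from uniform weights, and $\|\nabla F(\theta(t))\|=k$ for all $t$. ∎

### A.6 Proof of Proposition 3

Take $\ell_1=F=L\theta^2/2$, take $\ell_i=F-2\varepsilon\theta$ for $i\ge2$, and let $\theta(0)=2\varepsilon/L$. Then
$$\dot f=-L\big(f-2\varepsilon(1-w_1)\big),$$
so $0\le f\le2\varepsilon$. The logit of $w_1$ starts at $-\log(n-1)$ and has derivative $2r\varepsilon f/L\le4r\varepsilon^2/L$. Hence $w_1\le1/2$ up to the stated time. On that interval, $\dot f\ge-L(f-\varepsilon)$, so $f\ge\varepsilon$. ∎
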